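\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A proof of Lacasse's conjecture by coloring cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Lacasse's identity, multinomial sums, double counting, PAC-Bayes bounds.}

\begin{abstract}
We give a short, self-contained proof of the theorem of Younsi and Lacasse on two sums from PAC-Bayesian machine learning. One double count, of maps with colored cycles, evaluates both sums. Lacasse's conjecture then follows in one line.
\end{abstract}

\maketitle

\section{Two sums from machine learning.}
\label{sec1}

PAC-Bayes bounds, which go back to McAllester \cite{MCA}, control the average risk of a weighted family of classifiers by its performance on $m$ training examples. In the bound of \cite{GLL}, the sample size enters in part through the quantity
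$$\xi(m):= \sum_{k=0}^m \binom{m}{k} \left( \frac{k}{m} \right)^k \left( 1-\frac{k}{m} \right)^{m-k}.$$
Here and below, $m \in \mathbb{N}=\{1,2,\dots\}$ and $0^0=1$.

To study a majority vote, it is useful to look at two classifiers at a time (see \cite{GLLMR}, \cite{LAC}). Each example then has three possible outcomes: both are right, both are wrong, or they disagree. The role of $\xi(m)$ is now played by
$$\xi_2(m):= \sum_{j=0}^m \sum_{k=0}^{m-j} \binom{m}{j} \binom{m-j}{k} \left( \frac{j}{m} \right)^j \left( \frac{k}{m} \right)^k \left( 1-\frac{j}{m}-\frac{k}{m} \right)^{m-j-k}.$$

\section{Lacasse's conjecture.}

Computations led Lacasse to the following relation between the two sums.

\begin{conjecture}[Lacasse \cite{LAC}]
\label{conj}
The identity
$$\xi_2(m)=\xi(m)+m$$
holds for all $m \in \mathbb{N}$.
\end{conjecture}

Younsi \cite{YOU} proved this together with explicit single-sum formulas for $\xi$ and $\xi_2$. These three identities make up the main theorem of Younsi and Lacasse \cite{YL}, which is Theorem \ref{mainthm} below. In their proof, the two formulas are specializations of identities of Abel--Hurwitz type quoted from \cite{RIO}.

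The other proofs known to us also start from a substantial earlier result. Prodinger \cite{PRO} obtains all three identities quickly from the power series of the tree function, which encodes Cayley's formula for labeled trees, by changing variables in Cauchy's integral. Gessel \cite{GES} uses Lagrange inversion. Sun \cite{SUN} applies umbral calculus to known identities for derangement polynomials, one of them of Abel type. Chen, Peng and Yang \cite{CPY} combine Cayley's formula with a decomposition of triply rooted trees. The conjectured identity is also the first case of a recurrence that Kontkanen and Myllym\"aki \cite{KM} derived from the tree function.

The proof below needs no trees, power series or Abel-type identities. It rests on two facts about finite sets: iterating a map leads every point into exactly one cycle, and a permutation splits into cycles.

The closest earlier work is that of Kalai and Zeilberger \cite{KZ}. They prove the formula for $\xi$, which is attributed to Cauchy, by counting maps together with a splitting of the domain into two parts, and the two-color case of our count should be credited to them. What we add is the observation that, when phrased in terms of colored cycles, the count works for any number of colors at no extra cost, so that a third color gives the rest of the theorem. Weighting maps by their number of cycles is itself classical, and yields the tree polynomials of Knuth and Pittel \cite{KP}. See Pitman \cite{PIT} for many other links between maps and Abel--Hurwitz sums. Our final telescoping step is a condensed form of the calculation in \cite{YOU} and \cite{PRO}.

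\section{Proof of Conjecture \ref{conj}}

\subsection{A formulation in integers.}

Fix $m \in \mathbb{N}$ and put
$$a_k:= m^k\,\frac{m!}{k!} \qquad (k \geq 0).$$
Once denominators are cleared, both $\xi$ and $\xi_2$ are covered by the following lemma.

\begin{lemma}
\label{lem}
For each $n \geq 2$,
\begin{equation}
\label{count}
\sum \frac{m!}{k_1! \cdots k_n!}\, k_1^{k_1} \cdots k_n^{k_n} = \sum a_{k_1},
\end{equation}
both sums running over the $n$-tuples of integers $k_i \geq 0$ with $k_1+\dots+k_n=m$.
\end{lemma}

Let us first see how the lemma settles the conjecture.

\begin{proof}[Proof of Conjecture \ref{conj}]
The left side of (\ref{count}) is $m^m\xi(m)$ for $n=2$ and $m^m\xi_2(m)$ for $n=3$. On the right side, a given value $k_1=k$ occurs once for $n=2$ and $m-k+1$ times for $n=3$. Thus
\begin{equation}
\label{formulas}
m^m\xi(m)=\sum_{k=0}^m a_k, \qquad m^m\xi_2(m)=\sum_{k=0}^m (m-k+1)\,a_k.
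\end{equation}
Since $ma_k=(k+1)a_{k+1}$, the difference telescopes:
\[
m^m\bigl(\xi_2(m)-\xi(m)\bigr)=\sum_{k=0}^m \bigl((k+1)a_{k+1}-ka_k\bigr)=(m+1)a_{m+1}=m^{m+1}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem}.}

Write $[m]=\{1,\dots,m\}$. A \emph{cycle} of a map $f:[m]\to[m]$ is a set $\{x,f(x),\dots,f^{p-1}(x)\}$ with $p\geq 1$ and $f^p(x)=x$. By a \emph{partition} we mean an ordered $n$-tuple of disjoint, possibly empty, blocks with union $[m]$. There are $m!/(k_1!\cdots k_n!)$ partitions with block sizes $k_1,\dots,k_n$.

\begin{proof}
We count in two ways the pairs consisting of a map $f:[m]\to[m]$ and an assignment of one of the colors $1,\dots,n$ to each cycle of $f$.

\emph{First count.} Let $A_i$ be the set of points whose iterates reach a cycle of color $i$. Then $(A_1,\dots,A_n)$ is a partition such that
$$f \text{ maps each of } A_1,\dots,A_n \text{ into itself.}$$
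Every partition with this property comes from exactly one coloring of the cycles of $f$, because the block containing a point also contains the whole cycle that the point reaches. A given partition with block sizes $k_1,\dots,k_n$ has the property for $k_1^{k_1}\cdots k_n^{k_n}$ maps $f$. The number of pairs is therefore the left side of (\ref{count}).

\emph{Second count.} For $i\geq 2$, let $B_i$ be the union of the cycles of color $i$, and let $B_1$ consist of all remaining points. Then $(B_1,\dots,B_n)$ is a partition such that
$$f \text{ permutes each of } B_2,\dots,B_n.$$
Every partition with this property comes from exactly one coloring, because a set permuted by $f$ is a union of cycles: those in $B_i$ get color $i$ for $i \geq 2$, and all others get color $1$. The property puts no restriction on the values of $f$ on $B_1$, so a given partition with block sizes $k_1,\dots,k_n$ has it for $m^{k_1}k_2!\cdots k_n!$ maps $f$. The number of pairs is therefore
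\[
\sum \frac{m!}{k_1!\cdots k_n!}\; m^{k_1}\,k_2!\cdots k_n! = \sum a_{k_1}. \qedhere
\]
\end{proof}

\subsection{Conclusion.}

In the second sum of (\ref{formulas}), the term with $k=m-j$ is
$$(j+1)\,a_{m-j}=m^{m-j}\binom{m}{j}(j+1)!.$$
Hence (\ref{formulas}) gives both formulas of \cite{YL}, and the main theorem of that paper is proved in full.

\begin{theorem}[Younsi--Lacasse \cite{YL}]
\label{mainthm}
Let $\xi$ and $\xi_2$ be the functions of Section \ref{sec1}. For all $m \in \mathbb{N}$,
$$\xi(m) = \frac{1}{m^m} \sum_{j=0}^m m^j \frac{m!}{j!}, \qquad
\xi_2(m) = \frac{1}{m^m}\sum_{j=0}^m m^{m-j} \binom{m}{j} (j+1)!,$$
and
$$\xi_2(m) = \xi(m)+m.$$
\end{theorem}

\begin{remark}
Although it is not needed above, the same count proves the general identities that \cite{YL} takes from \cite{RIO}. Let $X$ be a set disjoint from $[m]$ with $x_i$ points of color $i$, for $i=1,\dots,n$, and consider maps $f:[m]\to[m]\cup X$. The iterates of a point now either reach a cycle or stop in $X$, and in both cases they determine a color. In the first count, $f$ maps $A_i$ into the union of $A_i$ and the $x_i$ new points of color $i$. In the second, $f$ has $m+|X|$ possible values at each point of $B_1$. With the same range of summation as in (\ref{count}), we get
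$$\sum \frac{m!}{k_1!\cdots k_n!}\prod_{i=1}^n (x_i+k_i)^{k_i}=\sum \frac{m!}{k_1!}\,(x_1+\dots+x_n+m)^{k_1}.$$
Both sides are polynomials in the $x_i$, so this holds for all real $x_i$. Collecting the $\binom{j+n-2}{j}$ terms with $k_1=m-j$ on the right gives the form used in \cite{YL}.
\end{remark}

\end{document}
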